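\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}\ }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{claim}{Claim}
\newtheorem{observation}{Observation}

\title{Pseudo-polynomial strip packing with ratio $5/4+\eps$\\ and an exponent polylogarithmic in $1/\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strip Packing asks for a packing of $n$ rectangles with integral sizes, without rotations, into a strip of width $W$ such that the height is minimal. Jansen and Rau gave a pseudo-polynomial $(5/4+\eps)$-approximation, and no such algorithm has a ratio below $5/4$ unless $\mathrm{P}=\mathrm{NP}$. In their running time, the exponent of $W$ is doubly exponential in a power of $1/\eps$.

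We obtain the same ratio with $\Oh(n)+(2W)^{\mathrm{polylog}(1/\eps)}$ operations. As a consequence, the ratio exactly $5/4$ can be reached in quasi-polynomial time when all sizes are polynomially bounded. The algorithm rests on a structural result that uses only polylogarithmically many sorted sequences of items and kinds of containers.
\end{abstract}

\section{Introduction}

An instance of Strip Packing consists of a strip of width $W\in\mathbb N$ and $n$ rectangular items. Item $i$ has an integral width $w(i)\le W$ and an integral height $h(i)\le h_{\max}$. A packing places the items in the strip, axis-parallel and without rotating them, such that their interiors are disjoint. We write $\OPT$ for the smallest height of a packing. An algorithm is pseudo-polynomial if its running time is polynomial in the input length and in $W$.

Henning, Jansen, Rau and Schmarje~\cite{HJRS} proved that pseudo-polynomial algorithms cannot have a ratio below $5/4$ unless $\mathrm P=\mathrm{NP}$. Jansen and Rau~\cite{JR} reached the ratio $5/4+\eps$ with
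\[
\Oh(n\log n)\cdot W^{(1/\eps)^{2^{\Oh(1/\eps^{13})}}}
\]
operations, and they asked whether the ratio $5/4$ itself is attainable. We make the exponent polylogarithmic.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm for Strip Packing without rotations which, given $\eps\in(0,1/4]$, finds a $(5/4+\eps)$-approximation in $\Oh(n)+(2W)^{(\log(1/\eps))^{\Oh(1)}}$ operations.
\end{theorem}

With this dependence we can choose $\eps$ so small that the error disappears by integrality.

\begin{corollary}\label{cor:exact}
A packing of height at most $\frac54\OPT$ can be found in $(2W)^{(\log(4nh_{\max}))^{\Oh(1)}}$ operations. This is quasi-polynomial in $n$ if $W$ and $h_{\max}$ are polynomially bounded.
\end{corollary}

Hence, for sizes given in unary, finding a $5/4$-approximation is not $\mathrm{NP}$-hard unless all of $\mathrm{NP}$ can be solved in quasi-polynomial time. We do not obtain the ratio $5/4$ in pseudo-polynomial time, so the question of Jansen and Rau is answered only in this weaker form. The hidden constants are absolute, but very large.

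\subsection*{Related Work}

Strip Packing was introduced by Baker, Coffman and Rivest~\cite{BCR}. In polynomial time, Steinberg~\cite{Ste} reached the ratio $2$ and Harren, Jansen, Pr\"adel and van Stee~\cite{HJPS} the ratio $5/3+\eps$, while a ratio below $3/2$ would solve Partition. Kenyon and R\'emila~\cite{KR} gave an asymptotic approximation scheme.

The pseudo-polynomial ratio went from $3/2+\eps$~\cite{JT} to $7/5+\eps$~\cite{NW}, to $4/3+\eps$~\cite{GGIK,JR16}, and to $5/4+\eps$~\cite{JR}. The lower bound went from $12/11$~\cite{AKPP} to $5/4$~\cite{HJRS}. We know of no published algorithm with ratio $5/4+\eps$ that is faster than the one in~\cite{JR}. These algorithms distribute items exactly among a number of boxes, and this number enters the exponent of $W$. For general assignments this cannot be avoided: under the Exponential Time Hypothesis, Bin Packing with $k$ bins of capacity $W$ cannot be solved in time $2^{o(n)}W^{o(k)}$~\cite{BDW}.

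The only results we use without proof are the following bounds for Next-Fit-Decreasing-Height (NFDH).

\begin{lemma}[\cite{CGJT}, see also {\cite[Lemmas 2 and 3]{GGIK}}]\label{lem:nfdh}
NFDH packs items of total area $A$ into the strip with height at most $2A/W+h_{\max}$. If it fills an $a\times h$ rectangle with items of width at most $\omega\le a$ and height at most $t\le h$, then it places all items or an area of at least $(a-\omega)(h-t)$.
\end{lemma}

\subsection*{Methodology and Organization of this Paper}

We scale an optimal packing to a height just below $4$ and transform it into a packing of height $5$. The partition into boxes, the pseudo items, and the sorting of two rows in opposite directions go back to Nadiradze and Wiese~\cite{NW}. We use containers as in~\cite{GGIK} and linear grouping as in~\cite{FL,KR}.

Section~\ref{sec:tall} treats boxes that contain only tall items. It is a version of the shifting and reordering technique of Jansen and Rau~\cite{JR} that does not round heights and produces a constant number of sorted sequences.

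Section~\ref{sec:short} adds short items, which need an empty gap in order to be placed without slicing. The averaging argument in~\cite{JR} gives gaps whose width depends on $\eps$. We show that a gap of constant relative width exists. For this we combine Graham's greedy argument~\cite{Gra} with an integer relation between the columns of the old and the new packing.

Section~\ref{sec:structure} proves the structure result. A box at distance $D$ from the floor and the ceiling has spare height proportional to $D$, so a geometric grid suffices. The main difficulty is the items of medium width. We cannot put them on top of the packing, because making their area as small as $\eps W$ takes $1/\eps$ rounds of the pigeonhole principle. We show that either wider items provide space for them, or the removal of narrower items does.

Section~\ref{sec:algorithm} presents the algorithm. Its dynamic program verifies two facing sorted sequences while remembering only a constant number of their coordinates.

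\section{The Simplified Case: Tall Items Only}\label{sec:tall}

Coordinates are real until Section~\ref{sec:algorithm}. A \emph{column} is a vertical line, and the width $|U|$ of a set $U$ of columns is its measure. Two rectangles \emph{face} each other if their $x$-ranges have a common inner point. Sorting by height always breaks ties by index. We place items in two kinds of objects.

A \emph{family} consists of $m$ congruent $a\times h$ rectangles, its \emph{containers}, and of thresholds $\omega\le a$ and $t\le h$. It accepts items of width at most $\omega$ and height at most $t$, up to a capacity that depends on its kind:
\begin{center}
\begin{tabular}{ll}
singles & at most $m$ items\\
rows & total width at most $ma-(m-1)\omega$\\
stacks & total height at most $mh-(m-1)t$\\
bins & total area at most $m(a-\omega)(h-t)$
\end{tabular}
\end{center}
Accepted items can be placed greedily, in the last case by Lemma~\ref{lem:nfdh}. A container on its own is a family with $m=1$.

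A \emph{stair} consists of two rectangles and two sets of items of height at least $0.99$, its \emph{flights}. The first flight stands on the bottom edge of the first rectangle, and the second hangs from the top edge of the second. Each flight lies in its rectangle and is sorted by height, possibly with gaps. Let $s$ be the distance between the two edges. We require a number $\sigma>0$ with
\begin{equation}\label{eq:stair}
|s-3|\le 20\sigma
\end{equation}
such that an item $i$ of the first flight lies entirely to the left of an item $j$ of the second whenever $h(i)+h(j)>s-\sigma$. The mirror image of a stair is also a stair.

We now describe the boxes to be reordered. A \emph{room} has an interval $I$, an old range $[f,g]$ of height $H$, a new range $[y_0,y_1]$ of height $H+b$, a level $z\in[f,g]$, and parameters $\tau,r,\rho$. It holds \emph{tall} items, of height larger than $\tau$, whose $x$-ranges meet $I$. They are given with an \emph{old packing} within the levels $[f,g]$ and a \emph{reference packing} within $[y_0,y_1]$. Both have the same $x$-coordinates and the same vertical order. An item is \emph{lower} if its old top is at most $z$, \emph{upper} if its old bottom is at least $z$, and \emph{middle} otherwise. We require the following.
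\begin{itemize}
\item[(R1)] $b\in[0.99,1]$, $\tau\in[0.99,1.01]$, $\rho\in[0,0.01]$, and $\max\{z-f,g-z\}\le r\le\min\{2,2\tau\}$.
\item[(R2)] The reference packing raises lower items by at most $y_0-f+\rho$ and upper items by at least $y_1-g-\rho$.
\item[(R3)] The number $\sigma:=b+\tau-r-2\rho$ is positive. Either $\sigma\ge0.2$, or we have $\rho=0$, $r=H/2$ and $|r+b-3|\le20\sigma$.
\end{itemize}
By (R1), a column meets at most one item of each of the three kinds.

\begin{lemma}\label{lem:tall}
The items inside $I$ can be placed in $\Oh(1)$ stairs and containers within $I\times[y_0,y_1]$, while the items crossing an end of $I$ keep their reference positions. Outside the $x$-ranges of $\Oh(1)$ items, all items lie in flights without gaps, lower items stand on $y_0$, and upper items hang from $y_1$.
\end{lemma}

\begin{proof}
Let $p:=z+y_0-f+\rho$ and $p':=z+y_1-g-\rho=p+b-2\rho$. In the reference packing, lower items lie below $p$ and upper items above $p'$.

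Call a middle item \emph{capped} if it faces an upper item, and \emph{supported} if it faces a lower item. A capped item $m$ has its old top below $z+r-\tau$. If $y$ is $y_0$ or the reference top of a lower item facing $m$, then (R2) gives
\begin{equation}\label{eq:fit}
y+h(m)\le p+r-\tau=p'-\sigma .
\end{equation}
So a capped item may \emph{hang} from $p'$. It then avoids all upper items, as well as the lower items it faces. Symmetrically, a supported item may \emph{stand} on $p$.

We cut $I$ at $\Oh(1)$ coordinates that no middle item crosses. Items crossing a cut keep their reference positions. If an interval is spanned by one middle item, this item stays as well, and the lower and the upper items inside the interval form one row each. This handles the middle items that cross an end of $I$.

\step{Step 1: Lone items.}
A middle item that is neither capped nor supported is alone in its columns. We move all such items next to one of them and shift the parts in between. They form one flight standing on $y_0$, in a stair with an empty second flight. At most two intervals without such items remain.

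\step{Step 2: Sorting.}
We label each remaining middle item as hanging or standing, where hanging items must be capped and standing items supported.

\begin{claim}
An interval $J=[x_1,x_2]$ can be arranged in two stairs if the following holds.
\begin{itemize}
\item[(a)] A lower item crossing $x_1$ spans $J$ or faces no hanging item of $J$.
\item[(b)] A lower item crossing $x_2$ fits below every hanging item of $J$.
\item[(c)] An upper item crossing $x_2$ spans $J$ or faces no standing item of $J$.
\item[(d)] An upper item crossing $x_1$ fits above every standing item of $J$.
\end{itemize}
\end{claim}
To see this, push the standing items and the lower items inside $J$ to the left, each in descending order of height. Push the hanging items and the upper items inside $J$ to the right, each in ascending order. By symmetry we only check lower against hanging items. If a lower item spans $J$, then \eqref{eq:fit} suffices.

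Otherwise let $x$ be the right end of the lower item crossing $x_1$, or $x=x_1$ if there is none. By (a), the hanging items lie in $[x,x_2]$ before and after sorting. By (b), they avoid the item crossing $x_2$. Suppose that a lower item $i$ inside $J$ and a hanging item $m$ satisfy $h(i)+h(m)>p'-y_0-\sigma$. By \eqref{eq:fit}, no lower item at least as tall as $i$ faced a hanging item at least as tall as $m$. These two sets therefore have total width at most $x_2-x$, and after sorting $i$ lies to the left of $m$. Condition \eqref{eq:stair} follows from (R3).

The rectangles of this stair are $J\times[y_0,p]$ and the $x$-range of the hanging items times $[y_0,p']$. They are disjoint from those of the other stair. This proves the claim, which we also use mirrored.

\step{Step 3: Spanned intervals.}
Suppose that a lower item spans $J$. Let exactly the uncapped items stand, and cut at an end of one of them if there is any. No upper item crosses this cut or faces a standing item, so the claim applies to both parts. An interval spanned by an upper item is symmetric.

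\step{Step 4: The remaining intervals.}
We reduce these to two cases.

\emph{Case 1.} If there are uncapped items, cut at the left end of the first and at the right end of the last. Let $J$ be the part in between. No upper item crosses its ends. The two outer parts fall under Case 2.

\emph{Case 2.} All middle items are capped, and by Step 3 no lower item spans the interval. If a lower item crosses the left end, cut at its right end $x$; if a middle item crosses $x$, cut at the left end of that item instead. Do the same on the right side. The parts cut off are spanned. Let $J$ be the rest.

In both cases, let a middle item of $J=[x_1,x_2]$ stand if it is uncapped or faces a lower item crossing $x_1$ or $x_2$. All others hang. In Case 2, a standing item starts at $x_1$ or ends at $x_2$. If nothing hangs, then the claim applies in Case 1, and in Case 2 we cut at the ends of the at most two middle items.

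Otherwise cut at the right end $x$ of a tallest hanging item and consider $[x_1,x]$. Conditions (a) and (d) hold by construction. Condition (b) holds because a lower item crossing $x$ faces a tallest hanging item. If (c) fails, the upper item crossing $x$ faces a standing item $m$. Then $m$ is capped and lies to the left of a hanging item, so it faces the lower item crossing $x_1$. Cutting at the ends of $m$ leaves three spanned intervals. The interval $[x,x_2]$ is handled by the mirrored argument.
\end{proof}

For boxes that get no additional height we need a variant of the reordering of two rows in~\cite{NW,JR16}.

\begin{lemma}\label{lem:two}
Suppose that disjoint rectangles meeting an interval form a bottom row and a top row, and that those inside the interval touch the floor or the ceiling, respectively. Suppose also that their inner edges lie on at most $K$ levels. Then the rectangles inside the interval can be permuted within their rows to form $\Oh_K(1)$ blocks of equal height.
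\end{lemma}

\begin{proof}
Fill the gaps with rectangles of height zero, and use induction on the number of levels in the bottom row. Let $[x_1,x_2]$ be the smallest subinterval containing all columns where this row reaches its highest level. The parts outside are handled by induction.

Choose $x\in(x_1,x_2)$ inside a top rectangle that reaches lowest in $[x_1,x_2]$, and fix the rectangles crossing $x_1$, $x$ or $x_2$. In $[x_1,x]$, sort the bottom row descending and the top row ascending. A top rectangle crossing $x_1$ and a bottom rectangle crossing $x$ fit opposite to everything in $[x_1,x]$, so we may regard them as having height zero. The other fixed rectangles are extreme. Thus both rows are monotone, and the counting argument of Step~2 above shows that they do not intersect. The part $[x,x_2]$ is symmetric.
\end{proof}

\section{Reordering with Short Items}\label{sec:short}

We begin with two standard tools.

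\begin{observation}\label{obs}
Consider empty rectangles of height $h$ and widths $a_i$. Items of height at most $h$, width at most $\min_i a_i/16$ and total area at most $h\sum_i a_i/16$ fit into one row and one bin per rectangle.
\end{observation}

Indeed, we can distribute the items greedily so that rectangle $i$ gets area at most $a_ih/8$. Those higher than $h/2$ form a row of width at most $a_i/4$. The others fit into a bin of width $a_i/2$ with $\omega=a_i/4$ and $t=h/2$.

In a \emph{fractional} packing, items may be cut into vertical slices.

\begin{lemma}[cf.~\cite{KR,JR}]\label{lem:slices}
For all $\theta>0$ and $K$ there is a constant $C$ with the following property. Suppose that items of width at most $\omega$ fit fractionally into $K$ rectangles of total width $a$ and height at most $h$. Then all of them, except for an area of $\theta ah+C\omega h$, fit into $C$ rows and bins inside these rectangles.
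\end{lemma}

\begin{proof}
Let $\theta'=\theta/2$. The items higher than $\theta'h$ have total width at most $a/\theta'$. Sort their slices by decreasing height and form $\lceil\theta'^{-2}\rceil$ groups of equal width. Drop the items that begin in the first group. Round every other group up to its largest height and move it to the places of the preceding group.

There is now a constant number of column patterns. Sorting the columns by pattern gives a constant number of rows, and filling them greedily loses a constant number of items. The empty rectangles above the rows have at least the area of the low items. We use them as bins with thresholds $\omega$ and $\theta'h$, which loses an area of $\theta'ah$ and a constant multiple of $\omega h$.
\end{proof}

The next lemma is the key to the small exponent. Its constants do not depend on $\eps$, although for $e=0$ and $\tau=b$ the gap is as high as the whole extension of the room.

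\begin{lemma}\label{lem:thin}
For every $\alpha\in(0,1]$ there are $\lambda,\gamma,\mu_0\in(0,0.1)$ with the following property. Consider a room of width $w$ whose old packing also contains \emph{short} items, of height at most $\tau$, inside $I\times[f,g]$. Assume that every item has width at most $\mu_0w$. Assume further that $\tau\le b+\lambda e$ for some $e\ge0$, and that in columns of total width at least $\alpha w$ the items have total height at most $H-e$.

Then all items inside $I$ can be placed in $\Oh_\alpha(1)$ stairs and containers, the crossing items keeping their reference positions, such that a rectangle of width $\gamma w$ and height $\tau$ remains empty.
\end{lemma}

\begin{proof}
We choose $\nu$ small in terms of $\alpha$, and then $\mu_0$ small in terms of $\nu$. In this proof, $\Oh(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

Apply Lemma~\ref{lem:tall}. For a precision $\nu'$, we can divide $I$, apart from a width of $\Oh(\mu_0w)$, into $\Oh(1/\nu')$ intervals called \emph{pieces}. All columns of a piece meet the same flights, and within the piece the heights in one flight differ by at most $\nu'$. For a piece $P$, let $G_P$ be $H+b$ minus the sum of the largest heights of its flights in $P$. If $G_P\ge0$, we can \emph{flatten} $P$ by moving the middle items inside it to a row directly above its tallest lower item. This leaves an empty rectangle of height $G_P$ and width $|P|-\Oh(\mu_0w)$.

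\step{Step 1: A greedy attempt.}
Flatten the pieces of precision $\nu$. We choose $\lambda\le\alpha$, so that $b+\alpha e\ge\tau$. The area of the empty rectangles then exceeds the area of the short items by at least $\tau w-\Oh(\nu w)$.

Add a dummy item of height $\tau$ and width $\nu w$, and place it first, in horizontal layers. Then place the short items fractionally by nonincreasing height, putting each slice into any column with enough free height.

If this succeeds, the dummy item occupies a rectangle of height $\tau$ and width $\Omega(\nu^2)w$. Apply Lemma~\ref{lem:slices} to the short items, with $\theta$ a small multiple of $\nu^2$. By Observation~\ref{obs}, the lost items fit into one half of this rectangle. The other half is the required gap.

\step{Step 2: The situation after a failure.}
Suppose that a slice of height $h$ does not fit. Then every column has free height less than $h\le\tau$. The total free area is at least $\tau w-\Oh(\nu w)$ plus the area of the unplaced short slices. Hence $h\ge\tau-0.01$, and the unplaced area is $\Oh(\nu w)$. Moreover, all columns except a width of $\Oh(\nu w)$ are \emph{regular}: they have free height at least $\tau-0.05$ and contain no dummy slice. If a regular column contains $k$ short slices and tall items of total height $\ell$, then $k\le4$ and
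\[
-0.01\le \ell+(k+1)\tau-(H+b)\le0.09 .
\]
We return to the arrangement of Lemma~\ref{lem:tall} and from now on use the $\Oh(1)$ pieces of precision $0.01$. We keep only the pieces that contain a regular column. By the inequality above, all regular columns of such a piece $P$ have the same number $k_P$ of short slices, and $G_P\ge k_P\tau$.

Let $\cN$ be the set of short items of height at least $h$. Its total width is $\sum_Pk_P|P|\pm\Oh(\nu w)$. The other short items have area $\Oh(\nu w)$.

\step{Step 3: An integer relation.}
A \emph{group} is the set of items of one flight that lie inside one piece. The \emph{type} $T$ of a column of the old packing records the groups it meets, the number $j_T$ of items of $\cN$ it meets, and whether its items have total height at most $H-e$. In the last case we call $T$ \emph{deficient}. Let $m_T$ be the width of the columns of type $T$. Up to errors of $\Oh(\nu w)$, we have
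\begin{equation}\label{eq:system}
\sum_Tm_T=\sum_P|P|,\qquad \sum_Tj_Tm_T=\sum_Pk_P|P|,\qquad \sum_{T\ni\Gamma}m_T=|P|
\end{equation}
for every piece $P$ and every group $\Gamma$ of $P$.

Write each error as a nonnegative variable with coefficient $\pm1$. We obtain a nonnegative solution of a homogeneous system of constant size with bounded integer coefficients. It is a nonnegative combination of $\Oh(1)$ extreme rays of the cone of nonnegative solutions, and each ray is generated by an integer vector with entries $\Oh(1)$.

The deficient types have total width at least $\alpha w$. So one of these vectors, $v$, is positive on a deficient type and has a coefficient $\Lambda=\Omega(\alpha w)$. Every variable in the support of $v$ has value at least $\Lambda$. Since $\nu$ is small, no error variable is in the support. Thus $v$ satisfies \eqref{eq:system} exactly.

For a group $\Gamma$ of a piece in the support, let $h_\Gamma$ be the least number such that the items of $\Gamma$ of height at most $h_\Gamma$ have total width at least $\Lambda/10$. Define $h_\cN$ in the same way if some type in the support has $j_T>0$, and let $h_\cN=0$ otherwise. A type $T$ in the support involves at most three groups. Hence some column of this type meets no item strictly below the respective threshold, and so
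\[
\sum_{\Gamma\in T}h_\Gamma+j_Th_\cN\le H,
\]
with $H-e$ on the right if $T$ is deficient. Add these inequalities with the weights $v_T$ and use \eqref{eq:system} for $v$. Since $\sum_Pv_P=\Oh(1)$ and $\lambda$ is small, some piece $P^*$ in the support satisfies
\begin{equation}\label{eq:gap}
\sum_{\Gamma\text{ of }P^*}h_\Gamma+k_{P^*}h_\cN\le H-\lambda e\le H+b-\tau .
\end{equation}

\step{Step 4: Building the gap.}
Flatten all kept pieces. In $P^*$, the items of a group at distance at least $\mu_0w$ from the ends can now be permuted freely. In each group we put those of height at most $h_\Gamma$ first, using two rows. These low items cover a common interval of width $\Lambda/10-\Oh(\mu_0w)$, which we flatten again. By \eqref{eq:gap}, a part of it of width $\Lambda/50$ has space for $k_{P^*}$ rows of height $h_\cN$ and for one further rectangle of height $\tau$.

There are enough items of height at most $h_\cN$ in $\cN$ to fill these rows. In the rest of $P^*$, and in each other kept piece $P$, we fill $k_P$ rows of height $\tau$ with items of $\cN$. The remaining short items have area $\Oh(\nu w)$. They fit into one half of the further rectangle, and the other half is the required gap.
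\end{proof}

\section{Structure Result}\label{sec:structure}

We call a packing \emph{$N$-structured} if its items are distributed among at most $N$ stairs and $N$ families such that the following holds.
\begin{itemize}
\item Rectangles of different stairs are disjoint. Containers are disjoint from each other and from the items in stairs.
\item Containers of families with $m>1$ have width at least $W/N$ and avoid the rectangles of all stairs.
\item There are at most $2^N$ containers, and every family has $t\ge2^{-N}$.
\end{itemize}
In this section we are given a packing inside $[0,W]\times[\eps,4-\eps]$, where $\eps$ is below a suitable absolute constant. \emph{Few} means at most $(\log(1/\eps))^{\Oh(1)}$.

We fix absolute constants in the following order. Each is sufficiently small, or in the last line sufficiently large, in terms of the earlier ones.
\begin{enumerate}
\item $\gamma_1$ and $\mu_1\le\gamma_1/2$ are the values $\gamma$ and $\mu_0$ of Lemma~\ref{lem:thin} for $\alpha=1$.
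\item $c$ is small, and $\eta$ is a fixed large multiple of $c$, given by Lemma~\ref{lem:blocked}.
\item $\mu$ is small, and $\beta:=c\mu$.
\item $\lambda,\gamma_2,\mu_2$ come from Lemma~\ref{lem:thin} for $\alpha=\beta/16$, with $\mu_2$ small in terms of $\gamma_2\beta$.
\item $\theta$ is small.
\item $R$ and then $A$ are large.
\end{enumerate}
The constant hidden in $\Oh(c)$ is independent of all these choices.

The items have total area at most $4W$. By the pigeonhole principle, there are $\xi=c^{3i}$ and $L=(\log(1/\eps))^{A^{i'}}$ with $1\le i,i'\le\lceil4/c\rceil$ such that
\begin{equation}\label{eq:heights}
\text{the items with height in }(c^2\xi,\,\xi/c)\cup(2^{-L^A},\,2^{-L}]\text{ have area at most }2cW.
\end{equation}
Since $\eps$ is small, $L$ exceeds any required constant.

The \emph{depth} of a level $y$ is $\min\{y,4-y\}$, and the depth of a rectangle is the largest depth of its points. In both halves of the packing we draw horizontal grid lines from depth $\eps$ to depth $2$, where consecutive depths have a ratio in $[1+\xi/2,1+\xi]$. They bound $\Oh(L)$ \emph{layers}, each of height at most $2\xi$.

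Let $\delta_j:=L^{-2j}$. The \emph{class} of an item is the least $j\ge1$ such that its width is at least $\delta_jW$. Let $U_j(y)$ be the set of columns that meet an item of class at most $j$ and depth at least $y$. We first select the class of medium items.

\begin{lemma}\label{lem:medium}
For some $k\le2R$, class $k+1$ can be split into sets $X$ and $M$ such that the columns meeting $X$ have width at most $2\beta W$, the items of $M$ have height at most $1-\eta$, and one of the following holds.
\begin{itemize}
\item[(A)] $M$ is empty.
\item[(B)] There are $j<k$ and $y\in(0,c]$ with $|U_j(y)|\ge\theta W$. The items of $M$ have height at most $cy$ and total area at most $yW/\sqrt R$.
\item[(C)] We have $k=1$, and $M$ has area at most $6\theta W$. There are $q\in(0,c)$ and disjoint intervals of width $2\delta_1W/\mu_2$, the \emph{special windows}, of total width between $\beta W/8$ and $\beta W/4$. They do not meet $U_1(\theta q)$, and in each of them a fraction of at least $\beta/8$ of the columns meets an item with depth in $[q,c)$.
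\end{itemize}
\end{lemma}

\begin{proof}
In (B) it suffices to establish the area bound with a set $X$ that covers a width of at most $\beta W$. The items of $M$ higher than $cy$ then have total width at most $W/(c\sqrt R)\le\beta W$, and we move them to $X$.

\emph{Case 1: $|U_R(c)|\ge\beta W/2$.} For some $k\in(R,2R]$, class $k+1$ has area at most $4W/R$. This gives (B) with $j=R$ and $y=c$.

\emph{Case 2: $|U_R(\eps)|<\beta W$.} Take $k=1$ and put all of class $2$ into $X$. This gives (A).

Otherwise let $q$ be the largest number with $|U_R(q)|\ge\beta W$. Then $q<c$.

\emph{Case 3: $|U_2(\theta q)|\ge\theta W$.} The items of depth at most $q$ have area at most $2qW$. For some $k\in[3,R-1]$, those of class $k+1$ have area at most $2qW/(R-3)$. The deeper items of this class cover a width of less than $\beta W$, and we put them into $X$. This gives (B) with $j=2$ and $y=\theta q$.

\emph{Case 4: $|U_2(\theta q)|<\theta W$.} Take $k=1$, and let $X$ consist of the items of class $2$ higher than $1-\eta$. Class $2$ has area at most $2\theta qW+4\theta W$. The set $E=U_R(q)\setminus U_R(c)$ has width at least $\beta W/2$.

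Divide the strip into intervals of the stated width. Each component of $U_1(\theta q)$ has width at least $\delta_1W$, so the intervals meeting this set have total width $\Oh(\theta/\mu_2)W\le\beta W/8$. The intervals in which $E$ has density below $\beta/8$ contain at most $\beta W/8$ of $E$. Enough intervals remain for (C).
\end{proof}

We partition the items outside $M$ as follows.
\begin{itemize}
\item \emph{Rigid} items have class larger than $k$ and height larger than $1-\eta$.
\item \emph{Obstacles} are the items of class at most $k$ and the non-rigid items of $X$. An obstacle is \emph{central} if it crosses the level $2$.
\item \emph{Sliceable} items are the non-rigid items of class larger than $k+1$.
\end{itemize}
An obstacle \emph{blocks} every layer it meets, over its own $x$-range. The blocked region $\B$ is a union of few rectangles.

We will move the grid lines apart. The line at level $2$ is doubled, and we call the space between its copies the \emph{band}. The \emph{image} of a region is obtained by moving its bounding lines. The image of $\B$ includes the band over the central obstacles.

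\begin{lemma}\label{lem:blocked}
Let $\cS$ be a set of sliceable items, each lying in $\B$ and within one layer, and let one layer of depth $y^*$ be prescribed. The grid lines can be moved such that the following holds.
\begin{itemize}
\item[(i)] Every layer grows by a factor of at least $1+10c$. A line of depth $y$ gets a distance between $y$ and $(1+\eta/32)y$ from the floor $0$ or from the new ceiling $5$, according to its half.
\item[(ii)] The obstacles, and $\cS$ except for an area of $\Oh(c)W$, fit into few families in the image of $\B$. Their containers have width at least $W/L^{\Oh(1)}$ and $t\ge2^{-L^{\Oh(1)}}$.
\item[(iii)] Above each central obstacle, a rectangle of the same width and of height $1-\eta/2$ is empty. In the image of the prescribed layer, a space of height $cy^*$ is empty over the $x$-ranges of all non-central obstacles whose deepest edge lies in this layer.
\end{itemize}
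\end{lemma}

\begin{proof}
Choose $\delta=\delta_{k+1}L^{-9i}$ with $i\le\lceil4/c\rceil$ such that the items of $\cS$ with width in $(\delta L^{-9}W,\delta W)$ have area at most $cW$. Drop them, and drop the items of $\cS$ counted in \eqref{eq:heights}. We call the obstacles and the remaining items of $\cS$ \emph{broad} if their width is at least $\delta W$, and \emph{fine} otherwise. The exponents of $L$ in this proof do not depend on $A$.

\step{Step 1: Fine items higher than $2^{-L}$.}
Shrink each of them about its center to $1/(1+c)$ of its height. Divide the strip into vertical cells of width $a=\delta W/L^3$. Drop the items that cross a cell border or whose cell contains a vertical edge of $\B$. Their area is $\Oh(W/L)$.

Also drop an item if its shrunken copy shares a level with a broad item meeting its cell. To bound this loss, consider the items with height in $[h,2h)$ and divide the packing into horizontal slabs of height $ch/4$. A dropped item fully crosses the slab containing the shared level. So its cell contains an endpoint of the union of the $x$-ranges of the broad items meeting this slab. There are at most $2/\delta$ such endpoints per slab, and each accounts for an area of at most $2ha$. This gives $\Oh(a/(c\delta))$ for each of the $\Oh(L)$ values of $h$, and $\Oh(W/L)$ in total.

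The other shrunken items lie in disjoint rectangles of width $a$ in $\B$, each within one layer and free of broad items. Round their heights down to powers of $1+c$, which leaves $\Oh(L)$ values. By Carath\'eodory's theorem, $\Oh(L)$ column patterns per rectangle provide the same total width for every height. Round the width of each pattern down to a multiple of $a/L^2$ and cut it into rows of this width. Rows of equal height form a family. This loses another area of $\Oh(W/L)$.

\step{Step 2: Grouping the broad items.}
A \emph{zone} consists of the non-central broad items of one half with depth in $[d,2d)$, where $d=2^i\eps$. Its items have total height at most $2d/\delta$. From each zone we set aside items of total height at most $cd$.

Let $Q=2^{L^{\Oh(1)}}$ be large enough for Step 4. Among $\Oh(L/\delta)$ consecutive height ranges $(t,t']$ with $t'\le2^{-2L}$ and $t=c^3t'/(16Q)$, there is one whose items have total height at most $cd/3$ in every zone. This follows by summing these heights divided by $d$ over all zones. We set these items aside. The higher items are \emph{heavy} and the lower ones are \emph{light}.

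Divide the heavy items of a zone into few sets in which the heights differ by a factor of at most $1+c$. Let $G=\lceil20/(c\delta)\rceil$. In a set with $m\le G^2$ items, each item is its own container. A larger set is sorted by decreasing width and divided into groups of $\lceil m/G\rceil$ items. We set the first group aside and move every other group to the places of its predecessor, as a family of singles. This sets aside a height of at most $cd/3$.

Sort the light items of a zone by decreasing width and cut this sequence horizontally into groups of total height $cd/4$. Set aside the items that begin in the first group. The items that begin in a later group will use the horizontal slices of the preceding group, narrowed to the smallest width in that group.

\step{Step 3: Opening space.}
We describe the lower half. Select the prescribed layer and, for each zone, the layer containing the top edge of the widest item set aside. For a selected layer of depth $y$ and height $s$, raise its upper line and all higher lines by $s+2cy$. Raise by the same amount all non-central broad items and all rows of Step~1 whose top edge lies above this layer.

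These rectangles stay disjoint and inside the image of $\B$. A space of height $2cy$ becomes empty over every rectangle whose top edge lies in the selected layer. One half of it takes the items set aside in the corresponding zone, as one stack. The other half is reserved for (iii). (If two zones select the same layer, we insert a further height of $cy$.) There are $\Oh(1)$ selected layers per dyadic range of depths, so a line of depth $y$ moves by $\Oh(c)y$.

\step{Step 4: Forming the containers.}
Subdivide the stretched layers into slabs with heights in $[ct'/4,ct'/2]$. Trim the places of heavy items, the rows of Step 1 and the spaces of Step 3 to the slabs they fully cross. Each loses at most a fraction $c$ of its height. In each slab, the $x$-ranges of the light items meeting it form disjoint boxes, which avoid the trimmed rectangles.

Now multiply all depths by $1+10c$. This gives (i) if $\eta/c$ is large enough, and it pays for the trimming, shrinking and rounding.

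A horizontal line through one of the boxes meets at most $1/\delta$ light slices from few groups, so there are at most $Q$ patterns. Sort the lines by pattern. Give each pattern $1+c$ times its former height, rounded up to a multiple of $u=c^2t'/(4Q)$. This fits into the enlarged box. Each group now owns congruent stacks of height $u$ and of total height at least $(1+c)cd/4$. As $t=cu/4$, they accept the items of total height at most $cd/4+t$ assigned to them.

Raise the central obstacles by $\eta/4$. Everything that was below such an obstacle now ends at most $\eta/8$ above its old bottom. Everything that was above it begins at least $1-\eta/8$ above its old top. So we can give it a container that is $\eta/8$ higher than itself, and (iii) holds.

\step{Step 5: Fine items of height at most $2^{-L^A}$.}
The steps above waste an area of $\Oh(c)W$. Up to this loss, the unused part of the image of $\B$ outside the band has at least the area of these items. It has $2^{L^{\Oh(1)}}$ corners and meets each horizontal line in $\Oh(L^5/\delta)$ intervals. So all of it except an area of $\Oh(W/L)$ can be tiled with congruent bins of width $\delta W/L^7$ and height $2^{-L^{\Oh(1)}}$. For large $A$, this family accepts all but an area of $\Oh(c)W$ of the items, with $t$ equal to $c$ times the height of a bin.
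\end{proof}

\begin{lemma}[Structure Lemma]\label{lem:structure}
If the items can be packed into $[0,W]\times[\eps,4-\eps]$, then they have an $N$-structured packing of height $5$ with $N=(\log(1/\eps))^{\Oh(1)}$.
\end{lemma}

\begin{proof}
We discard sliceable items of total area $\Oh(c)W$ and place them in the last step.

\step{Step 1: Windows.}
Divide the strip into windows of width $\Delta=\delta_{k+1}W/\mu$. A window is \emph{clean} if it meets no item of $X$ and no special window, and contains no vertical edge of $\B$ or of a central obstacle. The obstacles outside $X$ create $\Oh(L/\delta_k)$ such edges, and the items of $X$ have width at least $\mu\Delta$. Hence the other windows have total width $\Oh(\beta/\mu)W+\Oh(W/L)=\Oh(c)W$. All rigid and sliceable items meeting a clean window have width at most $\mu\Delta$.

Discard the sliceable items that do not lie inside a clean window, have depth less than $c$, or have a height in $(c^2\xi,\xi/c)$. Also discard those of height at most $c^2\xi$ that cross a grid line; only $\Oh(\log(1/c)/\xi)$ lines are relevant for this. The discarded area is $\Oh(c)W$.

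In alternative (B), suppose that the central obstacles cover a width of less than $\theta W/3$. For a layer $i$ of depth $y_i\ge y$, let $m_i$ be the width covered by the non-central items of class at most $j$ whose deepest edge lies in it. Then $\sum_im_i\ge\theta W/3$ and $\sum_i1/y_i=\Oh(1/(\xi y))$. So some layer satisfies
\begin{equation}\label{eq:layer}
y_im_i=\Omega(\xi\theta yW),
\end{equation}
and we prescribe it. In all other situations we prescribe any layer. Apply Lemma~\ref{lem:blocked}, where $\cS$ consists of the remaining sliceable items that lie in $\B$ within one layer.

\step{Step 2: Boxes and standard positions.}
Cut the strip vertically at the vertical edges of $\B$ and at the ends of the clean and special windows, but not inside special windows. Between two cuts, a \emph{box} is a maximal run of unblocked layers. It is \emph{inner} if one of its layers touches the level $2$, and then its image includes the band. Otherwise it is \emph{outer}. A special window counts as one inner box. There are few boxes.

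Trim each rigid item, and each remaining sliceable item of height at least $\xi/c$, to the layers it fully crosses. The trimmed item avoids $\B$, which assigns it to a box between any two cuts that it meets. By (i), its image is at least as high as the item, and for a rigid item it is higher by at least $c$. The other remaining sliceable items outside $\cS$ lie within one layer of a box.

A rigid item belongs to the \emph{bottom side} if its center is below $2$, and to the \emph{top side} otherwise. Its \emph{standard position} lies in the image of the trimmed item, at distance $c/4$ from the lower or the upper end, respectively. This raises it by at most $\eta/8$ or by at least $1-\eta/8$. Rigid items crossing a cut are \emph{intruders}. Each is its own container in its standard position.

\step{Step 3: Outer boxes.}
If an outer box meets no rigid item, its sliceable items fit into its image, and we apply Lemma~\ref{lem:slices} with parameter $c$.

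Otherwise its items lie in a range of height $H\le2$, and its image has height at least $H+c$. A column meets at most two rigid items. Comparing their centers with the center of the range divides them into a bottom and a top row. Move the rigid items inside the box to its floor or ceiling.

Discard the sliceable items that face an intruder or meet a column with two rigid items. The former have area $\Oh(\mu)\Delta H$. The latter exist only if $H>2-2\eta$, and they lie in levels of total height $\Oh(\eta)$. In every other column, join the slices to a pseudo item in a row that is free there. Round all heights up to multiples of $c/8$, which the spare height allows, and apply Lemma~\ref{lem:two}. Within each block, separate the rigid from the pseudo items. Then apply Lemma~\ref{lem:slices} with parameter $c$ to the space of the pseudo items.

Each outer box gets $\Oh(1)$ containers. Since $\mu$ is small in terms of $c$, the outer boxes of a clean window lose an area of $\Oh(c)\Delta$.

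\step{Step 4: Dividing an inner box into rooms.}
For an ordinary inner box, let $[y_0,y_1]$ be its image. Obtain $[f,g]$ by dividing the distances of its bounding lines from $0$ and $4$, respectively, by $1+\xi$. This range contains its items. With $D=f+4-g>0$, property (i) shows that the extension $b=y_1-y_0-(g-f)$ lies between $\tau:=1-\eta D/8$ and $1$.

For a special window, let $\chi=\lambda q/3$ and take
\[
[f,g]=[0,4],\qquad[y_0,y_1]=[\chi/2,\,5-\chi/2],\qquad b=1-\chi,\qquad\tau=1+2\chi .
\]
Its obstacles have depth less than $\theta q$, so the image of $\B$ avoids $[y_0,y_1]$ there.

We define a reference packing of the rigid items. An item is \emph{displaced} if it is an intruder, or if it faces an intruder of its own side and lies closer to the level $2$ than this intruder. Displaced items take their standard positions. All others are raised by $y_0-f$ on the bottom side and by $y_1-g$ on the top side. By (i) and the offset $c/4$, this puts them at least as far outward as their standard positions. Three rigid items of one side cannot lie successively above each other. So no undisplaced item lies inward of a displaced item of its side that it faces, and the packing is feasible.

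We now \emph{pin} some items to their reference positions. First pin the intruders and all rigid items that cross the $x$-coordinate of an end of an intruder. Their $x$-ranges form at most two \emph{margins} at the ends of the box, which contain all displaced items. The rest of the box is its \emph{core}, of width $w$. Pin the rigid items crossing an end of the core, and the $K$ widest rigid items inside it. The constant $K$ is chosen in Step~5.

Cut the box at the ends of all pinned items. In the margins, every rigid item crossing a cut keeps its reference position. In the core, this holds for the items higher than $\tau$; the other unpinned items are treated in Step~5.

Consider an interval between two cuts. Its \emph{main part} $[f',g']$ lies between the pinned items of the bottom side and those of the top side. Every other part between its pinned items has old height less than $1.51$. It meets at most one rigid item per column, so the items inside it form one row.

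\begin{claim}
The main part is a room, with threshold $1-\eta$ in the margins and $\tau$ in the core.
\end{claim}
Let $D'=f'+4-g'$. Let $z$ be the point of $[f',g']\cap[1.55,2.45]$ closest to the center of $[f',g']$, or the end of $[f',g']$ closest to $2$ if this set is empty. We can take $r=2-\min\{D'/2,0.45\}$, which gives (R1). Lower items belong to the bottom side and upper items to the top side. Hence (R2) holds with $\rho=\eta/8$ in the margins and with $\rho=0$ in the core.

If $D'>0.9$, then $\sigma\ge0.4$. This covers every interval spanned by a pinned item, and so the margins. Otherwise $z$ is the center. In an ordinary box we then have $\sigma\ge D'/2-\eta D/4\ge D'/4$ and $|r+b-3|\le D'$. In a special window we have $\sigma=|r+b-3|=\chi$. This proves (R3) and the claim.

In the margins all rigid items are tall, and we apply Lemma~\ref{lem:tall}.

\step{Step 5: The core.}
First suppose that the box is neither in a clean window nor special. Then it contains only rigid items, and those inside the core have total width at most $4w$. Since the harmonic series diverges, for any constant $\nu>0$ there is $K=\Oh_\nu(1)$ such that the largest unpinned width $w'$ satisfies $(K+1)w'\le\nu w$.

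Call an interval of the core \emph{long} if its width is at least $w'/\mu_1$. Remove the unpinned items of height at most $\tau$ that do not lie inside a long interval. These items, and the intervals that are not long, have total width $\Oh(\nu/\mu_1)w$. Apply Lemma~\ref{lem:thin} with $\alpha=1$ and $e=0$ to the main parts of the long intervals, and Lemma~\ref{lem:tall} to the others. We get gaps of height $\tau$, each of width at least $2w'$, and of total width at least $\gamma_1w/2$. For small $\nu$, the removed items fit into them as rows.

In a clean window we take $K=0$. Then all of the window except a width of $\Oh(\mu)\Delta$ is one interval. Discard the sliceable items that are not inside it, and apply Lemma~\ref{lem:thin} to it, including the other sliceable items. The rest of the core is treated as before. After placing the removed rigid items, a gap of width $\gamma_1\Delta/4$ and height at least $1-\eta$ remains.

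In a special window we also take $K=0$. No rigid item fits between an item of depth less than $c$ and the nearer of floor and ceiling. So in the columns described in (C), the rigid items have total height at most $4-q$. As $\tau=b+\lambda q$, Lemma~\ref{lem:thin} applies to the large interval with $\alpha=\beta/16$ and $e=q$. After treating the rest as before, a gap of height $1$ remains over a fraction $\gamma_2/4$ of the window.

\step{Step 6: The medium and the discarded items.}
We place these by Observation~\ref{obs}.

In alternative (B), the items of $M$ are at least $L^2$ times narrower than the items of class at most $j$. If a layer was chosen by \eqref{eq:layer}, they fit into the space over these items provided by (iii), because $R$ is large. Otherwise the central obstacles cover a width of at least $\theta W/3$. We make this case distinction with the central obstacles of class at most $j$ only, which does not affect \eqref{eq:layer}. Then $M$ fits into the uppermost height $\eta/2$ of the rectangles above them.

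In alternative (C), the items of $M$ fit into the gaps of the special windows, since $\mu_2$ and $\theta$ are small in terms of $\gamma_2\beta$.

Finally, every clean window still has an empty rectangle of width $\gamma_1\Delta/4$ and height $1-\eta$. If the window has an inner box, this was shown in Step~5. Otherwise it lies under the empty rectangle above a central obstacle, or its part of the band is empty. The clean windows cover half of the strip. The discarded items have width at most $\mu\Delta$ and area $\Oh(c)W$, so they fit because $c$ is small in terms of $\gamma_1$.

Apart from the families of Lemma~\ref{lem:blocked}, we used $\Oh(1)$ stairs and single containers for each of few boxes and empty rectangles. Their thresholds $t$ are $\Omega(\eps)$. All stairs lie in inner boxes and hence outside the image of $\B$. So the packing is $N$-structured with $N=L^{\Oh(1)}$.
\end{proof}

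\section{Algorithm}\label{sec:algorithm}

We now prove Theorem~\ref{thm:main}. We may assume that $\eps$ is small and that $N\ge\log(1/\eps)$. Let $T_0$ be the maximum of $h_{\max}$ and the total area divided by $W$. By Lemma~\ref{lem:nfdh}, $T_0\le\OPT\le3T_0$. We try $\Oh(1/\eps)$ values $T$ in this range, one of which satisfies $\OPT\le T\le(1+\eps)\OPT$, and return the best packing found. For each value we scale the heights such that $T$ becomes $4-2\eps$. For the correct value, Lemma~\ref{lem:structure} applies.

\step{Step 1: Reducing the number of items.}
Fix a height threshold whose scaled value $\zeta$ lies between $\eps2^{-N}/(12W)$ and $\eps2^{-N}/(4W)$ for all $T$. Stack items of equal width and height at most $\zeta$ to bundles with heights in $[\zeta,2\zeta]$, padding the last bundle of each width. This is done once, in $\Oh(n+W)$ operations, and leaves $\Oh(W/\zeta)$ items.

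A structured packing survives this change. Rows and singles hold at most $W$ of the bundled items per container. In each family of stacks or bins, we replace the bundled items of one width by bundles, and lose a height of at most $2\zeta$. So the unplaced bundles have total height at most $4\cdot2^NW\zeta\le\eps$. They form one more stack on top.

\step{Step 2: Discretization.}
Round all heights up to multiples of $\zeta'=\eps\zeta/10$, keeping the order of the items. Stretching the packing by $1+\eps$ pays for this, and for rounding all vertical coordinates and thresholds to multiples of $\zeta'$. In a stair, $s$ grows by $\eps s\pm\Oh(\zeta')$ and $\sigma$ can be increased by $\eps s-\Oh(\zeta')$, which preserves \eqref{eq:stair}.

Round all $x$-coordinates and widths down to integers. This preserves disjointness. Since item widths are integral, greedy filling works in width $\lfloor a\rfloor$ exactly as in width $a$. We therefore allow a family the capacity of any width below $\lfloor a\rfloor+1$.

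Every coordinate, multiplicity and capacity now has at most $V=(2^NW)^{\Oh(1)}$ possible values.

\step{Step 3: Guessing the structure.}
Guess the parameters of all families and stairs, the rectangles of the stairs, and the positions of the containers with $m=1$. There are $V^{\Oh(N)}$ guesses. Reject a guess if two of these containers, or rectangles of two different stairs, intersect.

\step{Step 4: Placing the other containers.}
We place the containers of the families with $m>1$ in the order of their bottom edges, avoiding all guessed rectangles. A state consists of the current level, the placed containers reaching above it, and the remaining multiplicities. At most $2N$ such containers cross one level. So there are $V^{\Oh(N)}$ states, and a dynamic program finds a placement if one exists.

\step{Step 5: Assigning the items.}
We process the items by nondecreasing $|h(i)-3/2|$, such that the processed items always form an interval of the order by height. An item is either assigned to a family, whose used capacity is part of the state, or it is given an integral position in a flight.

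In the second case it must lie in the rectangle of the flight and avoid the containers with $m=1$. It must also lie to the left or to the right of all earlier items of its flight, whose two extreme coordinates we store. A sorted flight satisfies this.

It remains to check the opposite flight. For an item of height $h$, let $t$ be the largest multiple of $\sigma$ with $t\le s-h$. We require that all earlier items of the opposite flight that are higher than $t$ lie entirely on the side prescribed by the stair. This excludes every intersection, and every stair passes the test because $h+t>s-\sigma$. The test needs one extreme coordinate of these items.

By \eqref{eq:stair}, the numbers $|t-3/2|$ and $|h-3/2|$ differ by at most $21\sigma$. So it suffices to store this coordinate for the $\Oh(1)$ multiples $t$ of $\sigma$ that have this property for the current height $h$. When a new multiple becomes relevant, it is farther from $3/2$ than all earlier heights. Then either all or none of the earlier items are higher than it, and its coordinate is known. Hence a state consists of $\Oh(N)$ numbers.

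\medskip
Steps 2 to 5 take $V^{\Oh(N)}=(2W)^{\Oh(N^2)}$ operations for all values of $T$ together. Undoing the bundling takes $\Oh(n)$ operations. The packing has height at most
\[
\frac{5+\Oh(\eps)}{4-2\eps}\,(1+\eps)\,\OPT=\Bigl(\frac54+\Oh(\eps)\Bigr)\OPT,
\]
and rounding its coordinates down makes them integral. Dividing $\eps$ by a constant proves Theorem~\ref{thm:main}.

For Corollary~\ref{cor:exact}, take $\eps=1/(5nh_{\max})$. Since $\OPT\le nh_{\max}$, the height $H$ of the result satisfies $4H\le5\,\OPT+4/5$. Both $H$ and $\OPT$ are integers, so $4H\le5\,\OPT$.

\section{Conclusion}

We have reduced the exponent of $W$ in the $(5/4+\eps)$-approximation for Strip Packing to $\mathrm{polylog}(1/\eps)$, and obtained the ratio $5/4$ in quasi-polynomial time for polynomially bounded sizes.

It remains open whether the exponent can be made independent of $\eps$, and whether the ratio $5/4$ is possible in pseudo-polynomial time. Our grid has a logarithmic number of lines near the floor and the ceiling, so this would need a way to merge boxes of very different depths. The Structure Lemma holds for any packing of rectangles. However, our dynamic program needs to know the height of each item in advance, so rotations and moldable jobs are not covered.

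\end{document}
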